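# Solving an LP Block by Block: A Better Bound on the Average Number of Pivot Steps under Rotation Symmetry

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how many pivot steps are needed to solve a linear program

$$\begin{array}{ll}\text{maximize} & v^Tx\\ \text{subject to} & a_1^Tx\le 1,\dots,a_m^Tx\le 1,\end{array}\qquad x,v,a_i\in\mathbb R^n,\quad m\ge n. \tag{1}$$

Solving means finding the optimal vertex of the feasible polyhedron $X$, or recognizing that the objective is unbounded. The data follow Borgwardt's Rotation-Symmetry-Model (RSM):

$$a_1,\dots,a_m,v\text{ are independent and have a common rotation-invariant law on }\mathbb R^n\setminus\{0\}. \tag{2}$$

The law of the lengths is arbitrary and may depend on $(m,n)$. We write $s$ for the total number of pivot steps of a method, including those spent on finding a start.

The classical analysis rests on the number $S$ of shadow vertices, that is, of vertices of $X$ that remain vertices under projection onto a random plane. Improving on [5], Borgwardt [7] obtained

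$$E_{m,n}(S)\le \text{Const.}\ m^{\frac1{n-1}}\,n^2\quad\text{for all }(m,n)\text{ and all RSM-distributions.} \tag{3}$$

This governs Phase II, and it is sharp for the uniform distribution on the sphere as $m\to\infty$. His Dimension-By-Dimension-Algorithm solves (1) completely by following $n-1$ shadow paths. For this method he proved in [6] that

$$E_{m,n}(s)\le \text{Const.}\ m^{\frac1{n-1}}\,n^3\quad\text{for all }(m,n)\text{ and all RSM-distributions.} \tag{4}$$

To our knowledge, (4) is the best published bound of this generality. In the asymptotic case, the work of Borgwardt and Joas [9] and of Höfner [14] gives

$$E_{m,n}(s)\le \text{Const.}\ m^{\frac1{n-1}}\,n^{5/2}\quad\text{for }m\to\infty,\ n\text{ fixed.} \tag{5}$$

Borgwardt and Huhn [8] showed that no pivot rule avoids the factor $m^{1/(n-1)}$ if Phase II walks on $X$ from a vertex chosen independently of $v$.

Results for other models do not cover (2). The quadratic bounds of [1], [2] need invariance under reversal of inequalities. The smoothed bound $O(\sigma^{-1/2}n^{11/4}\ln^{7/4}m)$ of [4] needs Gaussian noise. Clarkson's method [10] applies to every LP and uses an expected number of $O(n\ln m)$ simplex runs on at most $6n^2$ restrictions, but these subproblems no longer satisfy (2).

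We present a deterministic parametric dual Simplex-Method, the *Block-By-Block-Algorithm*, which solves (1) completely with

$$E_{m,n}(s)\le \text{Const.}\,\big(n^{3/2}\ln n+n^{1/2}\ln m\big)\quad\text{for all }m\ge n\ge7\text{ and all RSM-distributions.} \tag{6}$$

Up to constants, this gains at least a factor $n^{3/2}/\ln n$ over (4), and it lies below the bound (3) for Phase II alone. It is $O(n^{3/2}\ln n)$ whenever $m\le n^n$, and the growth in $m$ is logarithmic instead of polynomial. For $n\le6$ the order in (6) is already achieved by Clarkson's method. Our constant is absolute but large.

The gain comes from a change of algorithm. Our intermediate bases are optimal for $v$ under modified right-hand sides and need not be vertices of $X$, so the lower bound of [8] does not apply. The restrictions enter in $O(\ln n+\frac1n\ln m)$ rapidly growing blocks. Those already present are tightened so that they imitate those still missing. We shall see that each new block then costs only $O(n^{3/2})$ steps, however large it is.

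Several ingredients are known. Parametric pivoting goes back to Gass and Saaty [13], and interpolation of right-hand sides is used in [15]. Restrictions are added successively in [1], and a start from sign-symmetric artificial restrictions occurs in [12]. Conditioning on the hyperplane of a basis, and comparing pivot counts with the probability that this basis is optimal, are ideas of Borgwardt [5].

Section 2 describes the algorithm, and Section 3 expresses its cost through the velocity of the optimal vertex. Section 4 estimates that velocity. Section 5 treats the first block and Section 6 the others. Throughout, $n\ge7$ and $d=n-1$. The letters $C,c$ denote positive absolute constants whose values may change.

## 2 Spherical Caps and the Block-By-Block-Algorithm

Put $\theta_i=a_i/\|a_i\|$ and $b_i=1/\|a_i\|$, so that row $i$ reads $\theta_i^Tx\le b_i$. We condition on the lengths and number the rows so that $b_1\le\dots\le b_m$. The $b_i$ are then constants, and the $\theta_i$ are independent and uniform on the unit sphere. Only the direction of $v$ matters, so we take $v$ standard normal.

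A *program* maximizes $v^Tx$ subject to some of the rows. Each of these has an *upper side*, with normal $\theta_i$, and possibly a *lower side*, with normal $-\theta_i$. Side $j$ is an inequality $w_j^Tx\le L_j$ with a deterministic *level* $L_j>0$. A basis consists of $n$ sides from different rows. Almost surely, a given program is either unbounded or has a unique optimal basis $B$ with vertex $x$. In the latter case we put

$$R=\|x\|,\qquad \nu=x/R,\qquad h_j=L_j/R,$$

and call $h_j$ the *height* of side $j$. Expectations and probabilities involving the optimum are always restricted to the event that it exists.

In a *move*, the levels of a set $I$ of *moving* sides are proportional to a parameter $\tau$, and the other sides are *fixed*. We follow the optimal vertex while $\tau$ runs through an interval. When a nonbasic side becomes tight it enters the basis, and the dual ratio test selects the leaving side. This is one pivot step. Since the origin stays feasible, the path can always be continued.

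These steps are almost surely nondegenerate. Any $n$ of the vectors $v,\theta_1,\dots,\theta_m$ are linearly independent. For a given basis, the slack of a side from another row is affine in $\tau$ and almost surely nonzero at any prescribed $\tau$. By independence of the rows, no two such slacks vanish together. Each basis is feasible on an interval of $\tau$, so a move visits it at most once.

Levels such as $\min\{b_i,\tau\}$ lead to several consecutive moves, because a side changes between moving and fixed at $\tau=b_i$. For a nonbasic side this affects only the ratio test. For a basic side it changes the direction of $x$. We call this a *switch* and include it in $s$.

Let $g(h)$ be the density of one coordinate of $\theta_i$. It is proportional to $(1-h^2)^{(d-2)/2}$. For $0\le h<1$ define

$$p(h)=\int_h^1g(z)\,dz,\qquad u(h)=\frac{\sqrt d\,h}{\sqrt{1-h^2}}.$$

For $h\ge1$, every term with a factor $g(h)$ or $p(h)$ is read as zero.

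**Lemma 1:** *For $0\le h<1$ and $u=u(h)$,*

$$u\le\frac{g(h)\sqrt{1-h^2}}{\sqrt d\;p(h)}\le u+1,\qquad\text{and hence}\qquad u^2\le\frac{h\,g(h)}{p(h)}\le u^2+u. \tag{7}$$

*Proof.* Let $Z$ be a coordinate of $\theta_i$, conditioned on exceeding $h$. From $((1-z^2)g(z))'=-d\,z\,g(z)$ we get $EZ=(1-h^2)g(h)/(d\,p(h))$. Integration by parts gives

$$d\,E(Z-h)^2\le d\,E[Z(Z-h)]=E[1-Z^2]\le1-h^2.$$

Thus $h\le EZ\le h+\sqrt{(1-h^2)/d}$, which is (7). ∎

Since $g$ decreases on $[0,1]$, we have

$$g(h)\le g(0)\le\sqrt d/2,\qquad h\,g(h)\le1/2. \tag{8}$$

For $h'\ge h$ and $u=u(h)$, (7) and the convexity of $p$ on $[0,\infty)$ yield

$$p(e^zh')\le e^{-u^2z}\,p(h')\qquad(z\ge0), \tag{9}$$

$$p((1-\delta)h')\ge(1+u^2\delta)\,p(h')\qquad(0\le\delta\le1). \tag{10}$$

Define $\psi$ by $p(h)=e^{-\psi(u(h))}$. Then $u\psi'(u)=(1-h^2)hg(h)/p(h)$, so

$$\phi(u)\le u\psi'(u)\le(1+1/u)\,\phi(u),\qquad\text{where }\phi(u)=\frac{d\,u^2}{d+u^2}. \tag{11}$$

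Because $d\ge6$, it follows that $u^5e^{-\psi(u)}$ decreases for $u\ge6$.

For a constant $U_0\ge6$, define $U_k$, $H_k$ and the block boundaries by

$$U_k=2^kU_0=u(H_k),\qquad m_k=\lceil n/p(H_k)\rceil,\qquad M_k=\min\{m_k,m\}. \tag{12}$$

Then $H_k\ge n^{-1/2}$, $m_{k+1}\ge2m_k$ and $n\le m_kp(H_k)\le2n$. Let $K$ be the least index with $m_K\ge m$. By (11), $\psi'(u)\le u+1$, and $\psi(U_{k+1})-\psi(U_k)\ge\frac d2\ln2$ once $U_k^2\ge d$. Therefore

$$m_0\le Cn,\qquad K\le C\Big(\ln n+\frac{\ln m}{n}\Big). \tag{13}$$

For $u\ge2$, (11) also gives $\psi(2u)-\psi(u)\le32\,\phi(u/2)\ln2\le32\,\psi(u)$. Hence $m_{k+1}/n\le2(m_k/n)^{33}$. Moreover $m_k/n\ge(U_0/6)^5$. Using $\binom{m_{k+1}}n\le(e\,m_{k+1}/n)^n$, we can therefore fix the absolute constant $U_0$ so large that

$$e^{\,n-m_k/9}\binom{m_{k+1}}{n}\le1\qquad\text{for all }k. \tag{14}$$

Finally, define $R_k$ and $T_k$ by

$$\sum_{i>m_k}p(b_i/R_k)=n,\qquad T_k=H_kR_k. \tag{15}$$

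If the equation has no solution, put $R_k=T_k=\infty$. In particular $T_K=\infty$. For $k<K$ we have $b_{m_k}\le R_k\le R_{k+1}$. All these numbers depend only on the lengths of the $a_i$.

Let $\mathcal P_k$ be the program formed by the upper sides of rows $1,\dots,M_k$ with levels $\min\{b_i,T_k\}$. Thus $\mathcal P_K$ is (1). The omitted rows begin to matter at distance $R_k$ from the origin. The truncation at $T_k$ is meant to keep the optimum of $\mathcal P_k$ from going much further out.

Write $M=M_0$, $k^*=\min\{M,2n\}$ and $T=b_{k^*}$.

**Block-By-Block-Algorithm**

1. Give both sides of rows $1,\dots,n$ the level $T$, and both sides of rows $n+1,\dots,M$ the level $\tau$. Expand $v$ in $\theta_1,\dots,\theta_n$. The signs of the coefficients determine a basis that is optimal for large $\tau$. Lower $\tau$ from $\infty$ to $T$.
2. Keep the lower sides at $T$ and give the upper sides the levels $\max\{\tau,\min\{b_i,T\}\}$. Lower $\tau$ from $T$ to $b_1$.
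3. Give the lower sides the level $\tau$ and the upper sides the levels $\min\{b_i,\tau\}$. Raise $\tau$ from $T$ to $\infty$. Set $k=0$. If the last basis contains a lower side, then $\mathcal P_0$ is unbounded; go to 5.
4. Delete the lower sides. If $T_0<b_M$, lower $\tau$ in the levels $\min\{b_i,\tau\}$ from $b_M$ to $T_0$. This solves $\mathcal P_0$.
5. If $k=K$, STOP. If $\mathcal P_k$ is unbounded, solve $\mathcal P_{k+1}$ from the origin by any primal simplex rule, increase $k$ by one and repeat 5.
6. Add the upper sides of the rows $m_k<i\le M_{k+1}$ with levels $\tau\min\{b_i,T_{k+1}\}$. Lower $\tau$ from $\infty$ to $1$.
7. If $T_k<b_{m_k}$, give the rows $i\le m_k$ the levels $\min\{b_i,\tau\}$ and raise $\tau$ from $T_k$ to $\min\{T_{k+1},b_{m_k}\}$. Now $\mathcal P_{k+1}$ is solved. Increase $k$ by one and go to 5.

The test in step 3 is correct because a basic lower side has a positive multiplier, so the optimal value tends to infinity with $\tau$. Note also that boundedness of a program does not depend on its levels.

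## 3 An Integral Formula for the Number of Pivot Steps

Consider a move and use $t=\ln\tau$ as time. Decompose the velocity of the optimal vertex as

$$\dot x=R\,(\kappa\nu+\xi),\qquad \xi\perp\nu.$$

Put $\beta_j=1$ for $j\in I$ and $\beta_j=0$ otherwise. Then $\dot\nu=\xi$ and $\dot h_j=h_j(\beta_j-\kappa)$. The symbol $E^{(j)}$ means that all quantities refer to the program from which the row of side $j$ has been deleted.

**Lemma 2:** *The expected number of pivot steps in a move is at most*

$$\int\sum_jE^{(j)}\Big[g(h_j)\Big(\sqrt{\tfrac{1-h_j^2}{d}}\;\|\xi\|+h_j\,|\beta_j-\kappa|\Big)\Big]\,dt. \tag{16}$$

*If only steps starting from a prescribed class of bases are counted, the indicator of that class may be inserted.*

*Proof.* Fix $j$, and condition on $v$ and on all other rows. This fixes the piecewise smooth optimal path of the reduced program. When $j$ enters, the old basis is optimal for the reduced program, and $w_j^T\nu(t)=h_j(t)$.

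Apply the area formula to the family of slices $\{w:\|w\|=1,\ w^T\nu(t)=h_j(t)\}$. This is Rice's formula, and it says that such times have intensity

$$g(h_j)\,E\big[\,|w_j^T\dot\nu-\dot h_j|\ \big|\ w_j^T\nu=h_j\big].$$

On the slice, $w_j-h_j\nu$ is uniform on a sphere of radius $\sqrt{1-h_j^2}$ in $\nu^\perp$. So $w_j^T\xi$ has second moment $(1-h_j^2)\|\xi\|^2/d$, and (16) follows. For the last assertion, integrate only over the times at which the reduced optimal basis lies in the given class. ∎

For $i\in B$ write $w_i=h_i(\nu+y_i)$ with $y_i\in\nu^\perp$. With $u_i=u(h_i)$, the length of $y_i$ is $r_i=\sqrt d/u_i\le1/h_i$. For $J\subset B$ define $(\kappa_J,\xi_J)\in\mathbb R\times\nu^\perp$ by

$$\kappa_J+y_i^T\xi_J=\mathbf 1_{\{i\in J\}}\qquad(i\in B). \tag{17}$$

Differentiating $w_i^Tx=L_i$ shows that $(\kappa,\xi)=(\kappa_J,\xi_J)$ for $J=B\cap I$. The solutions of (17) are additive in $J$, and $(\kappa_B,\xi_B)=(1,0)$. In particular, **the integrand in (16) does not change if $I$ is replaced by its complement.**

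## 4 Estimation of Moments at the Optimal Vertex

We now fix one program. Its optimal basis has positive multipliers $\lambda_i$, defined by

$$v=\sum_{i\in B}\lambda_i(\nu+y_i)=\ell\nu+Y,\qquad \ell=\sum_{i\in B}\lambda_i,\qquad Y=\sum_{i\in B}\lambda_iy_i.$$

Put $\lambda_J=\sum_{i\in J}\lambda_i$. The next lemma is our main tool. It bounds the squared velocity by a sum of one term for each moving basic side, however unequal the levels are.

**Lemma 3:** *Conditionally on $(B,x)$, every $J\subset B$ satisfies*

$$E\kappa_J^2\le1,\qquad E\lambda_J^2\le4|J|,\qquad E\|\xi_J\|^2\le2\sum_{i\in J}u_i^2+E\lambda_J^2.$$

*Proof.* Let $A$ be the matrix with rows $(1,y_i^T)$, and let $D=\det A$. By the coarea formula, given the basic solution $x$, the basic normals have the law of independent uniform points on their slices, weighted by $|D|$. The probability that the other rows are satisfied depends on $x$ only. The substitution of $\lambda$ for $v$ contributes a second factor $|D|$. So, given that $B$ is optimal with vertex $x$, the pair $(y,\lambda)$ has a density proportional to

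$$D^2\exp\big(-\tfrac12\ell^2-\tfrac12\|Y\|^2\big)\qquad\text{on }\ \prod_{i\in B}\{\|y_i\|=r_i\}\times\mathbb R_+^n. \tag{18}$$

Abbreviate $(\kappa_{\{i\}},\xi_{\{i\}})$ to $(\kappa_i,\xi_i)$. These are the columns of $A^{-1}$. Hence $D\kappa_i$ and $D\xi_i$ are polynomials in $y$, and all expectations below are finite. Moreover

$$\sum_i\kappa_i=1,\qquad\sum_i\kappa_iy_i=0,\qquad Y^T\xi_J=\lambda_J-\ell\kappa_J.$$

*A reflection.* Let $i\ne j$. The remaining $d-1$ vectors $y_l$ span a parallelotope of some volume $W$, with a unit normal $e$ in $\nu^\perp$. Put $\zeta_i=e^Ty_i$ and $\zeta_j=e^Ty_j$. Cramer's rule gives $|D\kappa_i|=W|\zeta_j|$ and $|D\kappa_j|=W|\zeta_i|$. Also $\kappa_i\zeta_i+\kappa_j\zeta_j=0$. Thus $D^2\kappa_i\kappa_j=-W^2\zeta_i\zeta_j$.

Reflection of $y_i$ in $e^\perp$ preserves surface measure and reverses the sign of this expression. The exponential in (18) is larger for the configuration with $\zeta_i\zeta_j<0$. Therefore $E[\kappa_i\kappa_j\mid\lambda]\ge0$. Together with the diagonal terms these numbers sum to one, so

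$$0\le E[\kappa_J\kappa_{J'}\mid\lambda]\le1\qquad\text{for all }J,J'\subset B. \tag{19}$$

This proves the first assertion. With $J'=B$ it also gives $0\le E[\kappa_J\mid\lambda]\le1$.

*Two integrations by parts.* Integration by parts in $\lambda_i$ gives

$$E[\lambda_i\,y_i^TY\mid y]=E[1-\lambda_i\ell\mid y]. \tag{20}$$

Let $\Pi_i=\mathrm{Id}-y_iy_i^T/r_i^2$ on $\nu^\perp$, and let $\partial_i$ denote the Jacobian with respect to $y_i$. If $Z$ is a vector field such that $D^2Z$ is polynomial in $y$, the divergence theorem on the sphere $\|y_i\|=r_i$ gives

$$E\big[\operatorname{tr}(\Pi_i\,\partial_iZ)+(2\xi_i-\lambda_iY)^T\Pi_iZ\ \big|\ \lambda\big]=\frac{d-1}{r_i^2}\,E[y_i^TZ\mid\lambda]. \tag{21}$$

Here we have used $\nabla_{y_i}\ln|D|=\xi_i$.

*The multipliers.* Take $Z=Y$. The trace is $(d-1)\lambda_i$, and

$$\xi_i^T\Pi_iY=\lambda_i-\ell\kappa_i-(1-\kappa_i)\,y_i^TY/r_i^2.$$

Multiply (21) by $\lambda_i$, average, and apply (20). The result is

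$$E\big[n\lambda_i^2-2\kappa_i\lambda_i\ell-\lambda_i^2\|\Pi_iY\|^2\big]=r_i^{-2}\,E\big[(n-2\kappa_i)(1-\lambda_i\ell)\big].$$

Put $\gamma=E[\lambda_i\ell]$. We have $\|\Pi_iY\|^2\le\|v\|^2-\ell^2$. The length $\|v\|$ is independent of $(B,x,\lambda/\|v\|)$, so $E[\lambda_i^2\|v\|^2]=(n+2)E\lambda_i^2$. By (19) and $\lambda_i\le\ell$, the left side is therefore at least

$$E[\lambda_i^2\ell^2-2\lambda_i^2-2\lambda_i\ell]\ge\gamma^2-4\gamma.$$

By (19), the right side is at most $r_i^{-2}(n-(n-2)\gamma)$. If $\gamma>4$, the left side would be positive and the right side negative. So $\gamma\le4$, and $E\lambda_J^2\le E[\lambda_J\ell]\le4|J|$.

*The velocity.* Take $i\in J$ and $Z=\xi_J$. Then $\partial_iZ=-\xi_i\xi_J^T$ and $y_i^TZ=1-\kappa_J$. From (21), and then (20), we obtain

$$\begin{aligned}E[\xi_i^T\xi_J-\lambda_iY^T\xi_J]&=r_i^{-2}E\big[(1-\kappa_J)(d-\kappa_i-\lambda_iy_i^TY)\big]\\&=r_i^{-2}E\big[(1-\kappa_J)(d-1-\kappa_i+\lambda_i\ell)\big].\end{aligned}$$

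Since $1-\kappa_J=\kappa_{B\setminus J}$, (19) and $\gamma\le4$ bound this by $(d+3)/r_i^2\le2u_i^2$. Now sum over $i\in J$ and use $E[\lambda_JY^T\xi_J]=E[\lambda_J^2-\lambda_J\ell\kappa_J]\le E\lambda_J^2$. ∎

We also need to locate the optimum. Put $\Lambda(\varrho)=\sum_jp(L_j/\varrho)$ and $\Lambda=\Lambda(R)$. The proof of part 2) below uses the random deletion technique of Clarkson and Shor [11].

**Lemma 4:** *1) For every side $j$ and every $\varrho>0$ we have $P(j\in B,\ R\le\varrho)\le p(L_j/\varrho)$.*

*2) If the program has only upper sides, then $E\,e^{\Lambda/3}\le e^n$. In particular $E\Lambda^2\le Cn^2$.*

*Proof.* 1) Let $\tilde x$ maximize $v^Tx$ subject to $\|x\|\le\varrho$ and the sides of all other rows. It is independent of $w_j$. On the event in question, $v^T\tilde x\ge v^Tx$. As $v$ is a positive combination of the basic normals, this forces $w_j^T\tilde x\ge L_j$. The latter has probability at most $p(L_j/\varrho)$.

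2) Delete each row independently with probability $1/2$. Condition on $v$ and on the normals of a basis $B$ whose cone contains $v$. This basis is optimal in the thinned program with probability $2^{-n}\prod_{j\notin B}(1-p(h_j)/2)$. It is optimal in the full program with probability $\prod_{j\notin B}(1-p(h_j))$. The thinned program has at most one optimal basis, so summation over all bases gives

$$E\prod_{j\notin B}\frac{1-p(h_j)/2}{1-p(h_j)}\le2^n.$$

Each factor is at least $e^{p(h_j)/3}$. The basic sides contribute at most $n/2$ to $\Lambda$, and $2e^{1/6}<e$. ∎

Part 1) and the decay of $e^{-\psi}$ imply

$$P(j\in B,\ u_j\ge z)\le e^{-\psi(z)},\qquad E\big[u_j^2\,\mathbf 1_{\{j\in B\}}\big]\le C. \tag{22}$$

Finally, Wendel's theorem [16] states that $k$ independent uniform points on the unit sphere of $\mathbb R^n$ lie in a common hemisphere with probability $P(\mathrm{Bin}(k-1,\frac12)<n)$. Applied to $-v/\|v\|,\theta_1,\dots,\theta_k$, it gives

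$$P\big(v\notin\operatorname{cone}(\theta_1,\dots,\theta_k)\big)=P\big(\mathrm{Bin}(k,\tfrac12)<n\big)\le2^n(3/4)^k\le e^{\,n-k/9}. \tag{23}$$

## 5 The Average Number of Steps in the First Block

Steps 1–4 involve only $M\le Cn$ rows. The difficulty is that the $b_i$ may be spread over arbitrarily many orders of magnitude, so the time intervals in (16) can be arbitrarily long.

There are $O(n)$ moves and $O(n)$ switches. If $M=n$, the basis never changes, so assume $M>n$. Call a basis *mixed* if it contains both moving and fixed sides. A move visits at most two bases that are not mixed, namely the optimal basis of the fixed sides alone and that of the moving sides alone. At a cost of $O(n)$ we may therefore restrict (16) to mixed bases.

For a finite set $F$ of unit vectors put $\chi(F)=\min_{\|z\|=1}\max_{w\in F}w^Tz$. Then $1/|\chi(F)|$ is the Goffin–Cheung–Cucker condition number. For $k>n$ independent uniform unit vectors and $0<\delta\le1$,

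$$P(|\chi|\le\delta)\le k^C\,\delta^{1/2}\,(1+\ln(1/\delta)).$$

This is Theorem 3.1 of Amelunxen and Bürgisser [3], taken for uniform distributions on hemispheres and averaged over their centres.

Fix the row deleted in $E^{(j)}$, and call the remaining rows $\theta'_1,\dots,\theta'_{M-1}$, in their original order. Let $\sigma$ be the least singular value of $(\theta'_1,\dots,\theta'_n)$. Let $\eta$ be the minimum of the numbers

$$\sigma/\sqrt n,\qquad|\chi(\theta'_1,\dots,\theta'_k)|\ \ (k>n),\qquad|\chi(-v/\|v\|,\theta'_1,\dots,\theta'_k)|\ \ (k\ge n).$$

The distance of one of $\theta'_1,\dots,\theta'_n$ from the span of the others has density at most $\sqrt n$, by (8). The least of these distances is at most $\sqrt n\,\sigma$. A union bound therefore gives

$$P(\eta\le\delta)\le n^C\delta^{1/4}. \tag{24}$$

**Lemma 5:** *Consider a fixed time in steps 1–3, with one row deleted, and let $0<\varepsilon\le1/2$. Let $J\subset B$ be determined by $(B,x)$. Suppose that $J$ is empty unless $B$ is mixed, and that $h_i\le\varepsilon$ for all $i\in J$. Then*

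$$E\big(|\kappa_J|+\|\xi_J\|\big)\le n^C\varepsilon^c.$$

*Proof.* Let $B$ be mixed, and call a side *low* if its height is less than $\eta$. The largest level is $\tau$ in steps 1 and 3, and $T$ in step 2. All rows have two sides, so $\sigma R$ is at most $\sqrt n$ times the largest level. Hence sides of the largest level are not low.

We claim that there is a unit vector $z$ with $w_i^Tz\le-\eta$ for all low basic sides. If these sides belong to the rows $\theta'_1,\dots,\theta'_n$, this follows from $\eta\le\sigma/\sqrt n$. That case covers step 1. In steps 2 and 3, the low sides are the upper sides of an initial segment $F=\{\theta'_1,\dots,\theta'_k\}$, and it remains to consider $k>n$. The vector $\nu$ shows that $\chi(F)<\eta$. Thus $\chi(F)\le-\eta$, which proves the claim.

Next, some basic side is not low. In steps 1 and 3 this holds because $B$ is mixed. If all basic sides were low in step 2, then $v\in\operatorname{cone}F$. Together with $v^T\nu>0$, this would give $0\le\chi(F\cup\{-v/\|v\|\})<\eta$, contrary to the definition of $\eta$.

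Now $v=\sum_i(\lambda_i/h_i)w_i$. The coefficients of the sides that are not low sum to at most $\ell/\eta\le\|v\|/\eta$. Taking the scalar product with $z$ bounds the sum of the other coefficients by $(\|v\|+\|v\|/\eta)/\eta$. Consequently

$$\lambda_J\le\|v\|\min\{1,\,3\varepsilon/\eta^2\}.$$

Split at $\eta=\varepsilon^{1/4}$, and use (24) and the independence of $\|v\|$ and $\eta$. This gives $E\lambda_J^2\le n^C\varepsilon^{1/16}$. Since $u_i^2\le2n\varepsilon^2$ on $J$, Lemma 3 yields $E\|\xi_J\|\le n^C\varepsilon^{1/32}$.

Put $\delta=\varepsilon^{1/64}$. If $\eta>\delta$, a basic side $i$ that is not low lies outside $J$, and (17) gives $|\kappa_J|=|y_i^T\xi_J|\le\|\xi_J\|/\delta$. The event $\eta\le\delta$ contributes at most $P(\eta\le\delta)^{1/2}$ to $E|\kappa_J|$, because $E\kappa_J^2\le1$. ∎

Let $Q=n^{C_1}$, where $C_1$ is a sufficiently large constant. At parameter $\tau$, call a fixed side *near* if its level lies in $[\tau/Q,Q\tau]$, and *far* otherwise. Let $N(\tau)$ be the number of near sides. Let $\varepsilon(\tau)$ be the maximum of $\min\{L_i/\tau,\tau/L_i\}$ over the far sides, or zero if there are none.

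In steps 1 and 3, let $\mathcal E$ be the event that $B$ is mixed. In step 2, let it be the event that $B$ is mixed and contains no far side. Let $\pi(\tau)$ be the largest probability of $\mathcal E$ over all choices of the deleted row.

By (8), the expression inside $E^{(j)}$ in (16) is at most

$$\|\xi_{B\cap I}\|+|\kappa_{B\cap I}|+\mathbf 1_{\{j\in I\}}\min\{1,\sqrt n\,h_j\}. \tag{25}$$

For each basis we may take $I$ to be either the moving or the fixed sides.

On $\mathcal E$ we take the fixed sides. Let $J$ be the set of near basic sides. Lemma 3 and (22) give $E(\kappa_J^2+\|\xi_J\|^2)\le CN$. By the Cauchy–Schwarz inequality, these sides contribute at most $C\sqrt{N\pi}$. Far basic sides occur on $\mathcal E$ only in steps 1 and 3. There the fixed levels are at most $\tau\le R$, so all far sides have height at most $\varepsilon$, and Lemma 5 applies. The last term of (25) contributes at most $\pi\le\sqrt{N\pi}$ if $N\ge1$. If $N=0$, then $\mathcal E$ is impossible in step 2, and in steps 1 and 3 that term is at most $\sqrt n\,\varepsilon$.

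A mixed basis outside $\mathcal E$ occurs only in step 2. It contains a side of level at least $\tau/\varepsilon$, so all moving sides have height at most $\varepsilon$. Here we take $I$ to be the moving sides and apply Lemma 5 again.

Altogether, steps 1–3 cost on the average at most

$$Cn+Cn\int\sqrt{N(\tau)\pi(\tau)}\;\frac{d\tau}{\tau}+n^C\int\varepsilon(\tau)^c\,\frac{d\tau}{\tau}, \tag{26}$$

where the integrals extend over all three steps and $C,c$ do not depend on $C_1$. Each fixed level contributes at most $CQ^{-c}$ to the last integral. So the last term is at most one when $C_1$ is large.

We show that the first integral is at most $C\sqrt n\ln Q$. Since $N\le2M$, this holds for the range $T/Q\le\tau\le QT$. In step 1 we have $N=0$ outside that range. Put $q=\lceil\sqrt n\,\rceil$, and let $b_i=0$ for $i<1$ and, in the rest of this section, $b_i=\infty$ for $i>M$.

*Step 3.* Put $k_l=k^*+lq$. Cover the remaining range by the intervals $(Qb_{k_l},Qb_{k_{l+1}}]$ with $l\ge0$ and $k_l\le M$. In such an interval, as long as $\tau<b_{k_{l+1}}$, only rows with indices between $k_l$ and $k_{l+1}$ can be near. Each is near for a time of at most $\ln Q$. The rest of the interval takes a time of at most $\ln Q$. As $\sqrt N\le N$, we get

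$$\int\sqrt N\,\frac{d\tau}\tau\le(q+\sqrt{2M})\ln Q\qquad\text{on each interval.} \tag{27}$$

For $l\ge1$ we have $k^*=2n$. On $\mathcal E$ we have $R\ge\tau>Qb_{k_l}$, and hence $\chi(\theta'_1,\dots,\theta'_{k_l-1})<1/Q$. So either these points lie in a hemisphere, or $\eta<1/Q$. Wendel's theorem, Hoeffding's inequality and (24) give $\pi\le e^{-cl^2}+1/n$ when $C_1$ is large. There are $O(\sqrt n)$ intervals, so the square roots of these bounds have a bounded sum.

*Step 2.* Put $k_l=k^*-lq$ and use the intervals $[b_{k_{l+1}}/Q,\,b_{k_l}/Q)$ with $l\ge0$ and $k_l\ge1$. Splitting at $\tau=b_{k_{l+1}}$ gives (27) as before. On $\mathcal E$, all basic levels are at most $Q\tau<b_{k_l}\le T$. So $B$ consists of upper sides of rows with indices below $k_l$. Since $k_l\le2n-lq$, (23) and Hoeffding's inequality give $\pi\le P(\mathrm{Bin}(k_l,\frac12)\ge n)\le e^{-cl^2}$. Again the square roots have a bounded sum.

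Thus (26) is at most $Cn^{3/2}\ln n$.

*Step 4* takes a time of at most $\ln n$, since $T_0\ge H_0b_M$ whenever $\tau$ is lowered. By (25), Lemma 3 and (22), each of its $M$ summands in (16) is at most $C\sqrt n$. We have proved that

$$\text{steps 1–4 need at most }Cn^{3/2}\ln n\text{ pivot steps on the average.} \tag{28}$$

## 6 The Average Number of Steps in the Complete Algorithm

Fix $k<K$. The levels in steps 6 and 7 are deterministic. We may therefore analyse these moves without conditioning on the boundedness of $\mathcal P_k$, which can only increase the count. Put

$$U=U_k,\qquad\hat T=\min\{b_{m_k},T_k\},\qquad\hat R=\hat T/H_k\le R_k.$$

The number $\hat T$ is the largest level in $\mathcal P_k$. Use the time $t=\ln\tau$ in step 6 and $t=\ln(\tau/T_k)$ in step 7. If $\tau$ is raised in step 7, then $\hat R=R_k$ and $0\le t\le\ln(1/H_k)\le n$.

The choice (15) has the following effect: the moving sides matter only during a time of order $U^{-2}$.

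**Lemma 6:** *In steps 6 and 7, for $0\le t\le n$,*

$$\alpha(t):=\frac1n\,E|B\cap I|\le Ce^{-U^2t/36}.$$

*Proof.* Put $\varrho=e^{t/2}\hat R$ and $\delta=1-e^{-t/2}$. By Lemma 4,

$$E|B\cap I|\le\sum_{j\in I}p(L_j/\varrho)+n\,P(R>\varrho). \tag{29}$$

The moving levels have the form $e^tL_j^0$ with $L_j^0/\hat R\ge H_k$. In step 6,

$$\sum_{j\in I}p(L^0_j/\hat R)\le\sum_{i>m_k}p(b_i/\hat R)+m_{k+1}\,p(T_{k+1}/\hat R)\le3n,$$

because $\hat R\le R_k\le R_{k+1}$. In step 7 the same sum is at most $m_kp(H_k)\le2n$. By (9), the first term of (29) is thus at most $3n\,e^{-U^2t/2}$.

For the second term we claim that

$$\Lambda(\varrho)\ge\tfrac12\,nU^2\delta\qquad\text{whenever }U^2\delta\ge1. \tag{30}$$

In step 6, the old rows give $\Lambda(\varrho)\ge m_k\,p((1-\delta)H_k)$, and (10) applies.

In step 7 we have $b_i/R_k\ge H_k$ for all $i>m_k$. If the rows $m_k<i\le M_{k+1}$ supply at least half of the sum in (15), then (10) applied to these rows gives (30).

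Otherwise there are rows beyond $m_{k+1}$, and they supply more than $n/2$. By (10), their contribution at radius $R_k/(1-U^{-2})$ exceeds $n$. Hence $R_{k+1}\le R_k/(1-U^{-2})$. All $m_{k+1}$ present rows have levels at most $T_{k+1}$, and

$$\frac{T_{k+1}}{\varrho}\le H_{k+1}\,\frac{1-\delta}{1-U^{-2}}\le H_{k+1}\big(1-(\delta-U^{-2})\big).$$

Now (10) gives $\Lambda(\varrho)\ge n(1+U^2(\delta-U^{-2}))=nU^2\delta$. This proves (30).

Suppose that $U^2t\ge36$. Since $\delta\ge\frac13\min\{t,1\}$ and $U\ge6$, we have $U^2\delta\ge12$. The function $\Lambda(\cdot)$ is nondecreasing, so Lemma 4, (30) and $t\le n$ yield

$$P(R>\varrho)\le e^{\,n-nU^2\delta/6}\le e^{-nU^2\delta/12}\le e^{-U^2t/36}.$$

For $U^2t<36$ the assertion follows from $\alpha\le1$. ∎

We turn to the integrand of (16). The optimum of the program without row $j$ satisfies that row with probability at least $1/2$, and it is then the optimum of the full program. Together with Lemma 1, this bounds the integrand by

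$$2\,E\sum_{j\notin B}p(h_j)\Big((1+u_j)\|\xi\|+(1+u_j)^2\big(|\kappa|+\beta_j\big)\Big), \tag{31}$$

where $u_j=u(h_j)$ and all quantities now refer to the full program.

Recall that $z^5e^{-\psi(z)}$ decreases for $z\ge6$. Distinguishing $u_j\le U_{k+1}$ from $u_j>U_{k+1}$, we obtain for $a\in\{1,2,4\}$

$$\sum_jp(h_j)(1+u_j)^a\le CU^a\sum_j\big(p(h_j)+p(H_{k+1})\big)\le CU^a(\Lambda+n). \tag{32}$$

In the same way (22) gives

$$E\sum_{i\in B}u_i^4\le nU_{k+1}^4+m_{k+1}\int_{U_{k+1}}^\infty4z^3e^{-\psi(z)}\,dz\le CnU^4.$$

Lemma 3 and the Cauchy–Schwarz inequality now yield

$$E\|\xi\|^2\le E\sum_{i\in B\cap I}(2u_i^2+4)\le CnU^2\sqrt\alpha,\qquad E\kappa^2\le P(B\cap I\ne\emptyset)\le n\alpha. \tag{33}$$

If the optimum without row $j$ violates that row, then $j$ is basic in the full program. Hence

$$E\sum_{j\in I\setminus B}p(h_j)\le\sum_{j\in I}E^{(j)}p(h_j)\le\sum_{j\in I}P(j\in B)=n\alpha. \tag{34}$$

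Apply the Cauchy–Schwarz inequality to each of the three parts of (31), using (32)–(34) and $E\Lambda^2\le Cn^2$. Then (31) is at most

$$C\big(n^{3/2}U^2\alpha^{1/4}+n^{3/2}U^2\alpha^{1/2}+nU^2\alpha^{1/2}\big)\le Cn^{3/2}\,U^2e^{-U^2t/144}.$$

On integration over $0\le t\le n$ the factor $U^2$ cancels. We obtain $Cn^{3/2}$ pivot steps, independently of the size of the block.

Three small contributions remain.

*Times $t>n$ in step 6.* A pivot step at such a time requires the optimum of $\mathcal P_k$ to have norm at least $e^n\hat T$. By (8), that optimum then has $\Lambda\ge m_kp(e^{-n})\ge m_k/3$. By Lemma 4 this has probability at most $e^{n-m_k/9}$. The move visits at most $\binom{m_{k+1}}n$ bases, so (14) bounds the expected contribution by one.

*The restart in step 5.* By (23), $\mathcal P_k$ is unbounded with probability at most $e^{n-m_k/9}$. A primal method needs at most $n$ steps to reach a vertex from the origin and at most $\binom{m_{k+1}}n$ further steps. By (14) the expected contribution is at most two.

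*Switches in step 7.* Row $i\le m_k$ causes a switch only if it is basic at $\tau=b_i$. This requires the program without row $i$ to be unbounded, or its optimum to violate row $i$. By (23), the probability is at most $e^{n-m_k/9}+E^{(i)}p(h_i)$. At that time the other $m_k-1$ old rows have levels at most $b_i$. So $p(h_i)\le\Lambda/(m_k-1)$ in the reduced program. By Lemma 4 and (14), the sum over all $i$ is at most $Cn$.

Thus the passage from $\mathcal P_k$ to $\mathcal P_{k+1}$ costs at most $Cn^{3/2}$ steps on the average. We add these costs for the $K$ blocks counted in (13) to the cost (28) of the first block. The result is uniform in $b_1,\dots,b_m$, so it can be averaged over the lengths.

**Theorem:**
*Let $m\ge n\ge7$. Under every RSM-distribution, the Block-By-Block-Algorithm almost surely solves (1) completely, and its total number $s$ of pivot steps satisfies*

$$E_{m,n}(s)\ \le\ \text{Const.}\,\big(n^{3/2}\ln n+n^{1/2}\ln m\big)$$

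*with an absolute constant. The same bound holds for arbitrary prescribed positive lengths $\|a_1\|,\dots,\|a_m\|$, provided that the directions of $a_1,\dots,a_m,v$ are independent and uniformly distributed.*

The count of pivot steps does not hide other expensive work. A step on the way to $\mathcal P_k$ takes $O(M_kn)$ arithmetic operations, and $\sum_kM_k\le3m$. Apart from sorting the lengths and solving the scalar equations (15), the expected effort is therefore $O(mn^{5/2}+n^{7/2}\ln n)$. We do not know whether the order of the bound in the Theorem is optimal.
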